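\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\PX}{\P_{\X}}
\newcommand{\PY}{\P_{\Y}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{The Three Convergence Rates of Ziv--Merhav Estimation\\ for Hidden-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract}
We find the almost sure rate of convergence of Ziv--Merhav-type estimators of the cross entropy rate for pairs of hidden-Markov processes. For samples of length $N$, there are exactly three regimes. The error is asymptotic to a nonzero multiple of $1/\sqrt{\ln N}$, or it has exact order $\ln\ln N/\ln N$, or it is $O(1/\ln N)$. All three orders are attained. When the two laws differ, these rates hold whatever the dependence between the samples.

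\section{Introduction}

The Ziv--Merhav (ZM) estimator~\cite{MZ93} compares two samples by counting the phrases needed to write one of them with substrings of the other. Barnfield, Grondin, Pozzoli and Raqu\'epas~\cite{source} proved that a modified version (mZM) is strongly consistent for independent hidden-Markov processes. Their argument gives no rate, and they report simulations that point to a polynomial one. We show that the convergence is in general only logarithmic, and we classify the possible rates.

The alphabet $\cA$ is finite. Sequences and processes are written in bold, $T$ is the shift, and $x_i^j$ is the string $x_i\dotsm x_j$. For a stationary law $\P$ and a string $w$ of length $|w|$, we write $\P[w]$ for the probability that a sequence begins with $w$.

\subsection{Entropies}

Let $\X$ and $\Y$ be stationary processes with laws $\PX$ and $\PY$. The quantity to be estimated is the \emph{cross entropy rate}
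\[
 h=h^{\mathrm c}(\PY|\PX)=-\lim_{n\to\infty}\frac1n\sum_{w\in\cA^n}\PY[w]\ln\PX[w].
\]
It is the entropy rate of $\Y$ plus the Kullback--Leibler divergence rate. For the processes considered below, the limit exists in $(0,\infty]$.

\subsection{Ziv--Merhav-type estimators}

A \emph{dictionary} is a finite set $D$ of strings that contains the empty string and all substrings of its elements. The associated match length is
\[
 \Lambda_D(\y)=\max\{n\ge0: y_1^n\in D\}.
\]
In the parsing of $\y$ with $D$, a phrase that starts at $i$ is followed by one that starts at
\[
 f_D(i)=\begin{cases} i+\Lambda_D(T^{i-1}\y)+1&\text{(mZM)},\\
 i+\max\{1,\Lambda_D(T^{i-1}\y)\}&\text{(ZM)}.\end{cases}
\]
Let $c_N(D)$ count the starting points $1,f_D(1),f_D(f_D(1)),\dotsc$ that are at most $N$. It depends on $\y$ only through $y_1^N$. When $\y=\Y$ and $D$ consists of the substrings of $X_1^N$, we write $c_N$ for this count. The two estimators are
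\[
 Q_N=\frac{c_N\ln N}{N-c_N}\quad\text{(mZM)},\qquad Q_N=\frac{c_N\ln N}{N}\quad\text{(ZM)}.
\]
Everything below applies to both.

For independent samples, consistency of the ZM estimator was proved for Markov sources in~\cite{MZ93} and for a class of decoupled sources in~\cite{BGPR}. That class omits some hidden-Markov processes. The mZM estimator was introduced and studied in~\cite{BGPRb,source}. The closest quantitative result that we know is due to A.~J.~Wyner~\cite{Wy97}: for a Markov source, the mean phrase length of the fixed-database Lempel--Ziv algorithm is $h^{-1}\ln N+O(1)$. See also~\cite{JS94} for depths in suffix trees of memoryless sources.

\subsection{Hidden-Markov processes}

A hidden-Markov process (HMP) is specified by a Markov chain $(\pi,P)$ on a set $\cS$ and by the probabilities $R_{s,a}$ of emitting the letter $a$ in the state $s$. With $M_a(s,s')=R_{s,a}P_{s,s'}$ and $M_w=M_{w_1}\dotsm M_{w_{|w|}}$, its law is
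\[
 \P[w]=\pi M_w\mathbf 1 .
\]
We keep the assumptions of~\cite{source}:
\begin{enumerate}
 \item[i.] $\cS$ is finite;
 \item[ii.] $P$ is irreducible and $\pi P=\pi$;
 \item[iii.] from each hidden state, two different strings of some common length can be emitted.
\end{enumerate}
The symbols $\cS,\pi,P,M_w$ will always refer to $\X$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\X$ and $\Y$ be HMPs on a common probability space that satisfy Conditions~i--iii, with $h<\infty$. Suppose that they are independent or that $\PX\ne\PY$. Then exactly one of the following statements holds almost surely:
\begin{enumerate}
 \item[(a)] $\displaystyle\lim_{N\to\infty}\sqrt{\ln N}\,(h-Q_N)=\beta$;
 \item[(b)] $\displaystyle\kappa\,\frac{\ln\ln N}{\ln N}\le h-Q_N\le C\,\frac{\ln\ln N}{\ln N}$ for all large $N$;
 \item[(c)] $\displaystyle|Q_N-h|\le\frac{C}{\ln N}$ for all large $N$.
\end{enumerate}
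The case that holds and the constants $\beta,\kappa,C\in(0,\infty)$ depend only on the two laws. Case~(c) holds if $\PX=\PY$, if $\X$ is a Markov chain of finite order, or if all entries of $P$ are positive.

Each case occurs, and there are pairs in case~(c) for which $Q_N-h$ has exact order $1/\ln N$.
\end{theorem}

If $h=\infty$, then $Q_N\to\infty$ for an elementary reason recalled in Section~\ref{ssec:dec}. Thus Theorem~\ref{thm:main} sharpens the main theorem of~\cite{source}, with no additional hypothesis. Proposition~\ref{prop:three} gives a criterion for each case and expresses $\beta$ through the mean of a Brownian last-passage time.

The proof goes through a deterministic function. For a dictionary $D$ and for $t\ge0$, put
\begin{equation}\label{eq:U}
 m(D)=\sum_{w\in D,\ |w|\ge1}\PY[w],\qquad D^t=\{w:\PX[w]\ge\e^{-t}\},\qquad U(t)=m(D^t).
\end{equation}
For fixed $D$ we have $m(D)=\E\Lambda_D(\Y)$. Up to one letter, $U(t)$ is the mean phrase length of a Tunstall--Khodak code~\cite{DRS10} designed for $\X$ and applied to $\Y$. We prove that $N/c_N=U(\ln N)+O(1)$, and then that $hU(t)-t$ grows like $\sqrt t$, grows like $\ln t$, or is bounded. Section~\ref{sec:prelim} collects the properties of HMPs that are needed, Section~\ref{sec:proof} carries out these two steps, and Section~\ref{sec:ex} gives the examples.

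\section{Decoupling and regeneration properties of hidden-Markov processes}\label{sec:prelim}

The letters $C$ and $\kappa$ denote positive constants that depend only on the two models and may change from line to line. We take $N$ large and set $L=\lceil(\ln N)^2\rceil$. As in~\cite{source}, ``with high probability'' means with probability $1-O(N^{-2})$.

\subsection{Decoupling inequalities and their first consequences}\label{ssec:dec}

Let $1/K$ be the smallest stationary probability of a hidden state of either process, and let $\P$ be either law. Given the past of that process, the conditional law of its future is at most $K\P$. By Condition~iii, there is an $n_0$ such that, from every hidden state, every string of length $n_0$ has probability at most $1-\kappa$. Hence $\P[b]\le C\e^{-\kappa|b|}$, and
\begin{equation}\label{eq:dec}
 \max\{\P[ab],\P[ba]\}\le K\,\P[a]\,\P[b]\le C\e^{-\kappa|b|}\,\P[a]
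\end{equation}
for all strings $a,b$. As recalled in~\cite{source}, Kingman's subadditive ergodic theorem then shows that $h$ exists and that
\begin{equation}\label{eq:SMB}
 -\tfrac1n\ln\PX[Y_1^n]\to h\qquad\text{almost surely}.
\end{equation}
The exponential decay gives $h>0$, and it shows that $D^t$ is a dictionary.

For real $u$, let $\cL(u)$ be the set of nonempty strings with $\e^u\le\PX[w]<\e^{u+1}$. By~\eqref{eq:dec}, a sequence has at most $C$ prefixes in $\cL(u)$. Therefore
\begin{equation}\label{eq:level}
 \sum_{w\in\cL(u)}\P[w]\le C\qquad\text{for all $u$ and for }\P\in\{\PX,\PY\}.
\end{equation}

Fix $\eta\in(0,1)$ smaller than all entries of $\pi$ and all nonzero entries of the matrices $M_a$. The nonzero entries of $M_w$ lie in $[\eta^{|w|},1]$, and
\begin{equation}\label{eq:eta}
 \PX[w]>0\quad\Longrightarrow\quad\PX[w]\ge\eta^{|w|+1}.
\end{equation}
So $h=\infty$ exactly when some string $w$ has $\PY[w]>0=\PX[w]$. Such a string almost surely never occurs in $\X$, so each of its occurrences in $\Y$ contains the last letter of a phrase. The ergodic theorem then gives $\liminf c_N/N>0$, and $Q_N\to\infty$. From now on we assume that $h<\infty$.

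We shall use a standard exponential inequality.

\begin{lemma}\label{lem:conc}
Let $d_1,\dotsc,d_n\in[0,b]$ be adapted to a filtration $(\mathcal F_i)$, and let $\bar d_i=\E[d_i|\mathcal F_{i-1}]$. Each of the bounds
\[
 \sum_i d_i\le2\sum_i\bar d_i+2bL,\qquad\sum_i\bar d_i\le2\sum_i d_i+2bL
\]
fails with probability at most $\e^{-L}$. Consequently, if $g$ takes values in $[0,b]$ and depends only on the first $L$ letters of a sequence, then with high probability
\begin{equation}\label{eq:window}
 \sum_{i=0}^{N-1}g(T^i\X)\le2KN\,\E g(\X)+2bL^2 .
\end{equation}
The same holds for $\Y$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\e^x\le1+2x$ and $\e^{-x}\le1-x/2$. So the exponentials of the partial sums of $(d_i-2\bar d_i)/b$ and of $(\bar d_i/2-d_i)/b$ are supermartingales, and Markov's inequality gives the first assertion. For~\eqref{eq:window}, apply it to each residue class of $i$ modulo $L$. Within a class, the conditional means are at most $K\,\E g(\X)$.
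\end{proof}

\subsection{Waiting-time estimate}

The waiting-time bound of~\cite{Ko98,CDEJR23} used in~\cite{source} loses a factor $|w|$ in the exponent. Here that would cost $\ln\ln N$ letters per phrase and would hide the difference between cases~(b) and~(c). A second-moment argument in the manner of Galves and Schmitt~\cite{GS97} avoids the loss.

\begin{lemma}\label{lem:wait}
Let $n\ge\#\cS$ and $1\le|w|\le n$. From any initial hidden state, $w$ occurs in $X_1^{3n}$ with probability at least $\kappa\min\{1,n\PX[w]\}$.
\end{lemma}

\begin{proof}
We may assume that $p=\PX[w]>0$. In the stationary process, let $V$ count the occurrences of $w$ that start in $\{1,\dotsc,n\}$, so that $\E V=np$. Two given occurrences at distance $j$ have joint probability at most $C\e^{-\kappa j}p$ if $j<|w|$, by~\eqref{eq:dec}, and at most $Kp^2$ otherwise. Thus $\E V^2\le Cnp+Kn^2p^2$, and
\[
 \Prob\{V>0\}\ge(\E V)^2/\E V^2\ge\kappa\min\{1,np\}.
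\]
The same bound holds from at least one initial hidden state. That state is reached from any other in fewer than $\#\cS$ steps with probability at least $\kappa$.
\end{proof}

\subsection{Regeneration}\label{ssec:regen}

Let $Z_n$ be the pair formed by the hidden state of $\Y$ at time $n$ and the letter $Y_n$. On the pairs of positive probability, $\Z$ is a finite irreducible Markov chain. We write $\Prob_z$ and $\E_z$ for conditioning on $Z_1=z$. Functions of strings are applied to paths of $\Z$ by reading off their letters.

Every dictionary satisfies
\begin{equation}\label{eq:mono}
 \Lambda_D(\y)\le j+\Lambda_D(T^j\y)\qquad(j\ge0).
\end{equation}
In particular, $f_D$ is nondecreasing. Taking for $j+1$ the time of the first visit to $z'$ gives $\E_z\Lambda_D(\Y)\le C+\E_{z'}\Lambda_D(\Y)$. Since $m(D)$ is an average of these expectations,
\begin{equation}\label{eq:insens}
 |\E_z\Lambda_D(\Y)-m(D)|\le C\qquad\text{for all $z$ and all dictionaries $D$}.
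\end{equation}

The \emph{pattern} of a nonnegative matrix is the Boolean matrix that marks its nonzero entries. A random length $\lambda$ has \emph{exponential tails} if $\E\e^{\alpha\lambda}<\infty$ for some $\alpha>0$.

\begin{lemma}\label{lem:regen}
There are a nonzero idempotent Boolean matrix $\Pi$ and i.i.d.\ nonempty random strings $\xi_1,\xi_2,\dotsc$ with the following properties.
\begin{enumerate}
 \item Each $M_{\xi_n}$ has pattern $\Pi$, and $|\xi_n|$ has exponential tails.
 \item The law of $\xi_1\xi_2\dotsm$ is absolutely continuous with respect to $\PY$.
 \item For all dictionaries $D$, we have $|\E\Lambda_D(\xi_1\xi_2\dotsm)-m(D)|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a state $o$ of $\Z$. A \emph{loop} is a finite path of positive probability that starts at $o$ and can be followed by $o$. The patterns of the matrices $M_u$, over all loops $u$, form a finite semigroup $\Sigma$. It does not contain the zero matrix, because $h<\infty$.

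Choose an idempotent $\Pi\in\Sigma$ for which $\Pi\Sigma\Pi$ has the fewest elements. Any element of $\Pi\Sigma\Pi$ has an idempotent power $\Pi'$, and minimality gives $\Pi'\Sigma\Pi'=\Pi\Sigma\Pi$. Hence $\Pi=\Pi'\Pi=\Pi'$. This proves the classical fact that $\Pi\Sigma\Pi$ is a group with identity $\Pi$.

Let $v$ be a loop with pattern $\Pi$, made of $k$ excursions from $o$. Under $\Prob_o$, divide the i.i.d.\ excursions of $\Z$ into consecutive batches of $2k$. Each batch equals $vv$ with the same positive probability. Marking these batches, we write $\Z=u_1vvu_2vv\dotsm$, where the $u_i$ are i.i.d.\ and possibly empty. Then
\[
 v\Z=(vu_1v)(vu_2v)\dotsm
\]
is a concatenation of i.i.d.\ loops with patterns in $\Pi\Sigma\Pi$. The partial products of these patterns form a random walk on a finite group. Cut $v\Z$ at the returns of this walk to $\Pi$, and call the pieces $\xi_1,\xi_2,\dotsc$. They are i.i.d.\ and have pattern $\Pi$.

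Excursion lengths, geometric variables and return times to $\Pi$ all have exponential tails. So does a random initial sum of i.i.d.\ variables, when both the summands and their number have exponential tails. This proves Property~1. The law of $v\Z$ is the stationary law of the chain conditioned to begin with $vo$, which gives Property~2. Finally, $v\Z$ is $v$ followed by $\Z$, and $\Z$ is $u_1v$ followed by a copy of $v\Z$. Property~3 therefore follows from~\eqref{eq:mono} and~\eqref{eq:insens}.
\end{proof}

Extend $(\xi_n)$ to a two-sided i.i.d.\ sequence, with shift $\theta$ and filtration $\mathcal G_n=\sigma(\xi_j:j\le n)$. For $i\le j$, set
\[
 \lambda_n=|\xi_n|,\quad\mu=\E\lambda_1,\quad A_n=M_{\xi_n},\quad A_{i,j}=A_{i+1}\dotsm A_j,\quad p_{i,j}=\pi A_{i,j}\mathbf 1=\PX[\xi_{i+1}\dotsm\xi_j].
\]
By~\eqref{eq:SMB} and Lemma~\ref{lem:regen},
\begin{equation}\label{eq:LLN}
 \tfrac1n\ln p_{0,n}\to-\mu h\qquad\text{almost surely}.
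\end{equation}

\subsection{A last-passage approximation}

Being idempotent, $\Pi$ is a transitive relation on $\cS$. On the set $\{s:\Pi(s,s)=1\}$, the condition $\Pi(s,s')=\Pi(s',s)=1$ is an equivalence relation, and we call its equivalence classes simply \emph{classes}. There is at least one, since no power of $\Pi$ vanishes. For distinct classes, write $J\prec J'$ if $\Pi(s,s')=1$ for some, and hence all, $s\in J$ and $s'\in J'$. This is a strict partial order.

A \emph{path} on $(i,j]$ is a sequence $s_i,\dotsc,s_j$ with $\Pi(s_{n-1},s_n)=1$ at each step $n$. Its \emph{weight} is $\prod_nA_n(s_{n-1},s_n)$. By transitivity, a path never returns to a class that it has left, and it visits each state outside the classes at most once.

Inside a class we have a product of positive matrices, as studied by Furstenberg and Kesten~\cite{FK60} and by Hennion~\cite{He97}. We need the following form of Gordin's martingale approximation~\cite{Go69}.

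\begin{lemma}\label{lem:class}
For each class $J$ there are a number $\gamma_J$ and $(\mathcal G_n)$-martingale differences $\zeta^J_n=\zeta^J_0\circ\theta^n$, with $|\zeta_n^J|\le C\lambda_n$, such that the sums $S^J_{i,j}=\sum_{n=i+1}^j(\gamma_J+\zeta^J_n)$ satisfy
\begin{equation}\label{eq:class}
 |\ln A_{i,j}(s,s')-S^J_{i,j}|\le C_0(\lambda_{i+1}+\lambda_j)\qquad(i<j,\ s,s'\in J)
\end{equation}
for a constant $C_0$.
\end{lemma}

\begin{proof}
Let $B_n$ be the $J\times J$ block of $A_n$. Its entries lie in $[\eta^{\lambda_n},1]$, and the $J\times J$ block of $A_{i,j}$ is $B_{i,j}=B_{i+1}\dotsm B_j$. For a positive probability vector $\psi$ on $J$, write $\psi\cdot B=\psi B/|\psi B|$, where $|\cdot|$ is the sum of the coordinates.

We use the Hilbert metric $\max_{s,s'}\ln(\psi_s\psi'_{s'}/(\psi_{s'}\psi'_s))$. By Birkhoff's theorem~\cite{Bi57}, a positive matrix whose image has diameter at most $d$ contracts this metric by the factor $\tanh(d/4)$. For $B_n$ we may take $d=2\lambda_n\ln(1/\eta)$. By independence, the image of $B_{0,n}$ has expected diameter at most $C\e^{-\kappa n}$ for $n\ge1$. Hence $\psi_n=\lim_{i\to-\infty}\psi\cdot B_{i,n}$ exists almost surely and does not depend on $\psi$. This sequence is stationary and adapted, and $\psi_n=\psi_{n-1}\cdot B_n$.

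The function $\varphi(\psi)=\E\ln|\psi B_1|$ is bounded and $1$-Lipschitz. Set $\gamma_J=\E\varphi(\psi_0)$ and
\[
 g(\psi)=\sum_{n\ge0}\big(\E\varphi(\psi\cdot B_{0,n})-\gamma_J\big).
\]
Since $\gamma_J=\E\varphi(\psi_0\cdot B_{0,n})$, the $n$-th term is $O(\e^{-\kappa n})$, uniformly in $\psi$. Thus $g$ is bounded and $g(\psi)-\E g(\psi\cdot B_1)=\varphi(\psi)-\gamma_J$. It follows that
\[
 \zeta^J_n=\ln|\psi_{n-1}B_n|-\gamma_J+g(\psi_n)-g(\psi_{n-1})
\]
defines martingale differences with $|\zeta_n^J|\le C\lambda_n$. Summation gives $S^J_{i,j}=\ln|\psi_iB_{i,j}|+O(1)$. The ratio of any two entries of $B_{i,j}$ is at most $\eta^{-\lambda_{i+1}-\lambda_j}$, and~\eqref{eq:class} follows.
\end{proof}

Let $\gamma=\max_J\gamma_J$, and call $J$ \emph{dominant} if $\gamma_J=\gamma$. Suppose that $J'$ is dominant and $J$ is not. Given $\mathcal G_{n-1}$, the $n$-th increment of $S^J-S^{J'}$ has mean $\gamma_J-\gamma<0$, and its modulus is at most $C\lambda_n$. Its conditional exponential moment of small order $\alpha>0$ is thus at most $1+\alpha(\gamma_J-\gamma)+C\alpha^2$. So there is an $\alpha_0>0$ such that
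\begin{equation}\label{eq:drift}
 \E\exp\big(\alpha(S^J_{i,j}-S^{J'}_{i,j})\big)\le\e^{-\kappa\alpha(j-i)}\qquad(0\le\alpha\le\alpha_0).
\end{equation}
Define the last-passage time
\[
 G_n=\max\sum_{k=1}^rS^{J_k}_{n_{k-1},n_k},
\]
where the maximum is over all chains $J_1\prec\dots\prec J_r$ of dominant classes and all integers $0=n_0\le\dots\le n_r=n$.

\begin{lemma}\label{lem:LPP}
We have $\E\max_{1\le l\le n}|\ln p_{0,l}-G_l|\le C\ln(n+1)$, and $\gamma=-\mu h$.
\end{lemma}

\begin{proof}
Let $\lambda^*=\max_{1\le j\le n}\lambda_j$. Let $H$ be the maximum of $S^J_{i,j}-S^{J'}_{i,j}$ over $0\le i\le j\le n$, nondominant $J$ and dominant $J'$, with $H=0$ if every class is dominant. Exponential tails, \eqref{eq:drift} and Jensen's inequality give $\E(\lambda^*+H)\le C\ln(n+1)$.

Take a maximizer for $G_l$ and discard its empty intervals. Consider the paths that start in $J_1$, enter $J_k$ at step $n_{k-1}+1$ for each $k\ge2$, and otherwise stay in their class. By~\eqref{eq:class}, they give $\ln p_{0,l}\ge G_l-C\lambda^*$.

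For the other direction, call a step \emph{internal} if both its ends lie in one class, and a \emph{jump} otherwise. A path has fewer than $\#\cS$ jumps. Its \emph{itinerary} records its two endpoints, the times of its jumps and the states at both ends of each jump. There are at most $C(l+1)^C$ itineraries on $(0,l]$. The internal steps of an itinerary form a bounded number of runs $(i,j]$, each in one class $J$. Each jump has weight at most $1$, so the paths with a given itinerary have total weight at most
\begin{equation}\label{eq:itin}
 \prod_{\text{runs}}\exp\big(S^J_{i,j}+C_0(\lambda_{i+1}+\lambda_j)\big).
\end{equation}
The dominant classes of the runs form a chain. Extend their runs over the adjacent jumps and nondominant runs until they cover $(0,l]$. If there is no dominant run, use any one dominant class throughout. The result is a competitor for $G_l$, and the operation lowers $\sum S^J_{i,j}$ by at most $C(\lambda^*+H)$. Therefore
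\[
 \ln p_{0,l}\le G_l+C\big(\ln(n+1)+\lambda^*+H\big).
\]
This proves the first assertion. By the ergodic theorem, $G_n/n\to\gamma$ almost surely, and comparison with~\eqref{eq:LLN} gives $\gamma=-\mu h$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection{The mean phrase length}

Let $D_N$ be the dictionary of all substrings of $X_1^N$ of length at most $L$.

\begin{lemma}\label{lem:dict}
With high probability, $|m(D_N)-U(\ln N)|\le C$.
\end{lemma}

\begin{proof}
By~\eqref{eq:eta} and the exponential decay of $\PY$, there is a $\delta>0$ such that $\PY[w]\le N^{-\delta}$ whenever $0<\PX[w]\le\e N^{-1/2}$. For integers $j$, write $\cL_j=\cL(j-\ln N)$.

For the upper bound, put
\[
 g(\mathbf x)=\sum_{n=1}^L\PY[x_1^n]\,\mathbf 1\{0<\PX[x_1^n]<1/N\}.
\]
Almost surely, $m(D_N)\le U(\ln N)+\sum_{i=0}^{N-1}g(T^i\X)$. Since $g\le LN^{-\delta}$, the bound~\eqref{eq:window} gives
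\begin{equation}\label{eq:upper}
 m(D_N)\le U(\ln N)+2KN\,\E g(\X)+o(1)
\end{equation}
with high probability. By~\eqref{eq:level},
\[
 N\,\E g(\X)\le\sum_{j<0}\e^{j+1}\sum_{w\in\cL_j}\PY[w]\le C.
\]

For the lower bound, note that all strings in $D^{\ln N}$ have length at most $L$. It suffices to bound the total $\PY$-weight of those that are absent from $X_1^N$. Cut out of $X_1^N$ its first $\lfloor N/(3L)\rfloor$ consecutive segments of length $3L$. By Lemma~\ref{lem:wait}, given the earlier segments, a string $w\in D^{\ln N}$ occurs in the next one with probability at least $\kappa\min\{1,L\PX[w]\}$.

At most $L\sqrt N$ nonempty strings have $\PX[w]\ge N^{-1/2}$. Each is absent with probability at most $\e^{-\kappa\sqrt N}$, so with high probability all of them occur. The remaining strings lie in the sets $\cL_j$ with $0\le j\le\frac12\ln N$.

Fix such a $j$. Let $a_j$ be the $\PY$-weight of the strings in $\cL_j$ that are absent from $X_1^N$. Let $d_i$ be the $\PY$-weight of the strings in $\cL_j$ that occur in segment $i$ and in no earlier segment. A string absent from $X_1^N$ is absent from the first $i-1$ segments, so
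\[
 \bar d_i\ge\kappa L\e^jN^{-1}a_j .
\]
Also $d_i\le9L^2N^{-\delta}$, and $\sum_id_i\le C$ by~\eqref{eq:level}. The second bound of Lemma~\ref{lem:conc} now gives $a_j\le C\e^{-j}$, except with probability $\e^{-L}$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:parse}
Let $D$ be a fixed dictionary of strings of length at most $L$. Except with probability $2N\e^{-N/L^5}$, the parsing of $\Y$ satisfies
\begin{equation}\label{eq:parse}
 \min_z\E_z[f_D(1)-1]-\frac2L\le\frac N{c_N(D)}\le\max_z\E_z[f_D(1)-1]+\frac2L ,
\end{equation}
and hence $|N/c_N(D)-m(D)|\le C$. The constant does not depend on $D$.
\end{lemma}

\begin{proof}
The starting points $\tau_1=1$, $\tau_{j+1}=f_D(\tau_j)$ are stopping times for $\Z$. Their increments lie in $[1,L+1]$. Given the chain up to time $\tau_j$, the next increment has mean $\E_z[f_D(1)-1]$ with $z=Z_{\tau_j}$. By the Azuma--Hoeffding inequality, $(\tau_{j+1}-1)/j$ differs from the average of the first $j$ conditional means by more than $1/L$ with probability at most $2\e^{-2j/L^4}$.

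Take a union bound over $N/(L+1)\le j\le N$. The value $j=c_N(D)$ lies in this range and satisfies $N\le\tau_{j+1}-1\le N+L$. This gives~\eqref{eq:parse}. The last bound follows from~\eqref{eq:insens}.
\end{proof}

The dependent case of the next proposition uses a union bound over small families of strings. This idea goes back to Ornstein and Weiss~\cite{OW90}.

\begin{proposition}\label{prop:phrase}
Under the hypotheses of Theorem~\ref{thm:main}, with high probability,
\[
 \Big|\frac N{c_N}-U(\ln N)\Big|\le C .
\]
\end{proposition}

\begin{proof}
If $X_1^N$ and $Y_1^N$ have no common substring of length $L$, then $c_N=c_N(D_N)$. For independent processes, a common substring of that length has probability at most $CN^2\e^{-\kappa L}$. In that case we condition on $\X$ and apply Lemmas~\ref{lem:dict} and~\ref{lem:parse}.

Now suppose only that $\PX\ne\PY$. By~\eqref{eq:dec}, the numbers $\rho_n=\sum_{w\in\cA^n}\sqrt{\PX[w]\PY[w]}$ satisfy $\rho_{n+n'}\le K\rho_n\rho_{n'}$. They tend to zero, because distinct ergodic laws are mutually singular. Hence $\rho_n\le C\e^{-\kappa n}$. For $\cB_n=\{w\in\cA^n:\PY[w]\ge\PX[w]\}$ we have
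\[
 \Prob\{X_1^n\in\cB_n\}+\Prob\{Y_1^n\notin\cB_n\}\le\rho_n .
\]
So with high probability $\cB_L$ contains all substrings of length $L$ of $Y_1^N$ and none of $X_1^N$. Again $c_N=c_N(D_N)$.

Let $\ell=\lfloor\ln N/(2\ln\#\cA)\rfloor$, and choose $\delta\in(0,\frac12)$ such that $\rho_\ell\le N^{-2\delta}$ for large $N$. Call an index $i$ \emph{bad} if $Y_i^{i+\ell-1}\notin\cB_\ell$. By~\eqref{eq:window}, with high probability at most $N^{1-\delta}$ indices $i\le N$ are bad, and at most $N^{1-\delta}$ satisfy $X_i^{i+\ell-1}\in\cB_\ell$. We work on this event.

Let $D'$ be the smallest dictionary that contains every element of $D_N$ which is shorter than $\ell$ or begins with an element of $\cB_\ell$. It consists of the substrings of at most $\sqrt N+N^{1-\delta}$ strings of length at most $L$. Thus $D'$ belongs to a deterministic family of at most $\exp(CLN^{1-\delta})$ dictionaries. With high probability, the conclusion of Lemma~\ref{lem:parse} holds for all members of this family at once. Therefore
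\[
 |N/c_N(D')-m(D')|\le C,
\]
however $\X$ and $\Y$ are coupled.

It remains to compare $D'$ with $D_N$. We have $\Lambda_{D'}(\y)=\Lambda_{D_N}(\y)$ whenever $y_1^\ell\in\cB_\ell$, so $|m(D')-m(D_N)|\le L\rho_\ell=o(1)$. The maps $f_{D'}\le f_{D_N}$ are nondecreasing, and they agree except at bad indices. From a bad index, $L+1$ steps of $f_{D'}$ go at least as far as one step of $f_{D_N}$. Hence
\[
 \frac N{L+1}\le c_N(D_N)\le c_N(D')\le c_N(D_N)+LN^{1-\delta}.
\]
It follows that $N/c_N(D_N)-N/c_N(D')=o(1)$, and Lemma~\ref{lem:dict} completes the proof.
\end{proof}

\subsection{The growth of $U$}

Put $\Delta(t)=hU(t)-t$. For $t\ge2$, consider the stopping time
\[
 \nu=\min\{n\ge1:p_{0,n}<\e^{-t}\}.
\]
By~\eqref{eq:dec} we have $\nu\le Ct$. By~\eqref{eq:LLN}, $\nu/t\to1/(\mu h)$ almost surely as $t\to\infty$.

\begin{lemma}\label{lem:stop}
Uniformly in $t$, every nonnegative measurable function $F$ of the sequence $(\xi_n)$ satisfies
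\begin{equation}\label{eq:seen}
 \E[F\circ\theta^\nu]\le C\,(\E F^2)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Delta}
 \Delta(t)=\E[\ln p_{0,\nu}-\gamma\nu]+O(1).
\end{equation}
\end{lemma}

\begin{proof}
The matrices $A_{j-1}A_j$ and $A_{j-1}$ have the same pattern, so $A_{j-1}A_j\ge\eta^{\lambda_{j-1}+\lambda_j}A_{j-1}$ entrywise. Using~\eqref{eq:eta} when $i=j-1$, we obtain
\begin{equation}\label{eq:step}
 p_{i,j}\ge\eta^{\lambda_{j-1}+\lambda_j}\,p_{i,j-1}\qquad(i<j).
\end{equation}
Splitting according to the value of $\nu$ and using stationarity gives
\[
 \E[F\circ\theta^\nu]=\E\big[F\cdot\#\{n\ge1:p_{-n,0}<\e^{-t}\le p_{-n,-1}\}\big].
\]
By~\eqref{eq:step}, each counted $n$ satisfies $\e^{-t}\le p_{-n,-1}<\e^{-t}\eta^{-\lambda_{-1}-\lambda_0}$. By~\eqref{eq:dec}, $p_{-n-k,-1}\le C\e^{-\kappa k}p_{-n,-1}$ for all $k\ge0$. So at most $C(\lambda_{-1}+\lambda_0)$ values of $n$ are counted, and the Cauchy--Schwarz inequality gives~\eqref{eq:seen}.

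In particular, $\E(\lambda_{\nu-1}+\lambda_\nu)\le C$. Then~\eqref{eq:step} gives $\E\ln p_{0,\nu}=-t+O(1)$. Also
\[
 \lambda_1+\dots+\lambda_{\nu-1}\le\Lambda_{D^t}(\xi_1\xi_2\dotsm)<\lambda_1+\dots+\lambda_\nu ,
\]
so Wald's identity and Lemma~\ref{lem:regen} give $U(t)=\mu\,\E\nu+O(1)$. Since $\gamma=-\mu h$, this proves~\eqref{eq:Delta}.
\end{proof}

Let $W=(W^J)$ be a centred Brownian motion with coordinates indexed by the dominant classes and with covariance matrix $(\E\,\zeta_0^J\zeta_0^{J'})$, which may be singular. For a function $w=(w^J)$ on $[0,\infty)$, set
\[
 \Gamma(w,u)=\sup\sum_{k=1}^r\big(w^{J_k}(u_k)-w^{J_k}(u_{k-1})\big),
\]
where the supremum is over chains $J_1\prec\dots\prec J_r$ of dominant classes and times $0=u_0\le\dots\le u_r=u$. Brownian functionals of this type appear in the work of Glynn and Whitt on queues in series~\cite{GW91}. It is also known that products of random matrices can have non-Gaussian limits in the absence of strong irreducibility; see~\cite{BQ16}.

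\begin{proposition}\label{prop:three}
As $t\to\infty$, the following hold.
\begin{enumerate}
 \item[(a)] If the variables $\zeta_0^J$ of the dominant classes are not all almost surely equal, then
 \[
  \frac{h\,\Delta(t)}{\sqrt t}\to\beta:=\sqrt{h/\mu}\;\E\,\Gamma(W,1)\in(0,\infty).
 \]
 \item[(b)] If they are all almost surely equal and $J\prec J'$ for two dominant classes, then $\kappa\ln t\le\Delta(t)\le C\ln t$.
 \item[(c)] In the remaining case, $\Delta(t)=O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\nu\le Ct$, Lemmas~\ref{lem:LPP} and~\ref{lem:stop} give
\begin{equation}\label{eq:DG}
 \Delta(t)=\E[G_\nu-\gamma\nu]+O(\ln t).
\end{equation}

\emph{Case (a).} Let $w_t^J(u)=t^{-1/2}\sum_{1\le n\le tu}\zeta^J_n$, so that $t^{-1/2}(G_\nu-\gamma\nu)=\Gamma(w_t,\nu/t)$. Stationary, ergodic, square-integrable vector-valued martingale differences satisfy the invariance principle~\cite[Theorem~7.1.4]{EK86}. Thus $w_t$ converges in law to $W$.

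On bounded time intervals, $\Gamma$ is Lipschitz in $w$ for the uniform norm, and it is continuous in $u$ when $w$ is continuous. So $\Gamma(w_t,\nu/t)$ converges in law to $\Gamma(W,1/(\mu h))$, which has the law of $(\mu h)^{-1/2}\Gamma(W,1)$. By Doob's inequality and the bound $\nu\le Ct$, the variables $\Gamma(w_t,\nu/t)$ are bounded in mean square. Their means therefore converge, and~\eqref{eq:DG} gives the stated limit. For dominant classes $J,J'$ with $\E(\zeta_0^J-\zeta_0^{J'})^2>0$, we have
\[
 \E\,\Gamma(W,1)\ge\E\max\{W^J(1),W^{J'}(1)\}=\tfrac12\E|W^J(1)-W^{J'}(1)|>0 .
\]

In the other two cases, all dominant classes have the same sums, which we denote by $S_{i,j}$. Then $G_n=S_{0,n}$, and optional stopping gives $\E S_{0,\nu}=\gamma\,\E\nu$. So~\eqref{eq:DG} gives $\Delta(t)\le C\ln t$, and~\eqref{eq:Delta} becomes
\begin{equation}\label{eq:Phi}
 \Delta(t)=\E\ln\Phi_\nu+O(1),\qquad\text{where }\Phi_n=p_{0,n}\,\e^{-S_{0,n}}.
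\end{equation}
Keeping only the paths that stay in one dominant class, we get
\begin{equation}\label{eq:Philow}
 \ln\Phi_n\ge-C(\lambda_1+\lambda_n).
\end{equation}

\emph{Case (b).} Take $s\in J$ and $s'\in J'$. For $n\ge3$,
\[
 p_{0,n}\ge\pi_s\sum_{j=2}^{n-1}A_{0,j-1}(s,s)\,A_j(s,s')\,A_{j,n}(s',s'),
\]
because the $j$-th term counts only paths that leave $J$ at step $j$. By~\eqref{eq:class}, that term is at least
\[
 \exp\big(S_{0,n}-C(\lambda_1+\lambda_{j-1}+\lambda_j+\lambda_{j+1}+\lambda_n)\big).
\]
The inequality between the arithmetic and geometric means gives
\[
 \ln\Phi_n\ge\ln n-C\Big(\lambda_1+\lambda_n+\frac1n\sum_{j=1}^n\lambda_j\Big).
\]
By~\eqref{eq:Philow}, this also holds for $n=1,2$. Take $n=\nu$. The expression in parentheses has bounded mean, by~\eqref{eq:seen} and the maximal ergodic theorem for square-integrable variables. Since $\ln\nu/\ln t\to1$, Fatou's lemma gives $\E\ln\nu\ge\frac12\ln t$ for large $t$. The lower bound now follows from~\eqref{eq:Phi}.

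\emph{Case (c).} By~\eqref{eq:seen}, \eqref{eq:Phi} and~\eqref{eq:Philow}, $\Delta$ is bounded below. For the upper bound, let $r_{i,j}$ be $\e^{-S_{i,j}}$ times the total weight of the paths on $(i,j]$ that have no run in a dominant class. In particular, $r_{i,i}=\#\cS$. No two dominant classes are comparable, so a path has at most one dominant run. By~\eqref{eq:class},
\begin{equation}\label{eq:VV}
 \Phi_n\le r_{0,n}+\sum_{0\le i<j\le n}r_{0,i}\,\e^{C_0(\lambda_{i+1}+\lambda_j)}\,r_{j,n}\le2\,V_+\cdot(V_-\circ\theta^n),
\end{equation}
where
\[
 V_+=\sum_{i\ge0}r_{0,i}\,\e^{C_0\lambda_{i+1}}\ge1,\qquad V_-=\sum_{j\le0}\e^{C_0\lambda_j}\,r_{j,0}\ge1 .
\]

By~\eqref{eq:itin}, $r_{0,n}$ is at most a sum of $C(n+1)^C$ products, one for each itinerary. Each product has a bounded number of factors, of the forms $\e^{C\lambda_j}$ and $\exp(S^J_{i,j}-S_{i,j})$ with $J$ nondominant. The intervals $(i,j]$ in one product have total length at least $n-\#\cS$. For small $\alpha>0$, the subadditivity of $x\mapsto x^\alpha$, H\"older's inequality and~\eqref{eq:drift} therefore give
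\[
 \E\,r_{0,n}^\alpha\le C(n+1)^C\e^{-\kappa\alpha n}.
\]
Stationarity and the Cauchy--Schwarz inequality then give $\E V_\pm^{\alpha/2}<\infty$ for small $\alpha$. In particular, $\ln V_+$ and $\ln V_-$ are square-integrable. By~\eqref{eq:VV} and~\eqref{eq:seen}, $\E\ln\Phi_\nu\le C$, and~\eqref{eq:Phi} completes the proof.
\end{proof}

\begin{lemma}\label{lem:suff}
The function $\Delta$ is bounded above if $\PX=\PY$, if $\X$ is a Markov chain of finite order, or if all entries of $P$ are positive.
\end{lemma}

\begin{proof}
Fix a large $t$, so that $D^t$ contains every letter of positive probability. Apply Lemma~\ref{lem:parse} to the ZM parsing with $D^t$. With probability tending to one as $N\to\infty$, the string $Y_1^N$ is a concatenation of at most $n=N/(U(t)-C)$ elements of $D^t$.

By~\eqref{eq:level}, $\#D^t\le C\e^t$, so there are at most $\e^{n(t+C)}$ such concatenations. If $\PX=\PY$, then $h$ is the entropy rate of $\Y$, and the Shannon--McMillan theorem gives $h\le(t+C)/(U(t)-C)$.

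Under either of the other two assumptions, $\PX[ab]\ge\kappa\,\PX[a]\,\PX[b]$ whenever $\PX[ab]>0$. Indeed, for a Markov chain of finite order, the ratio $\PX[ab]/(\PX[a]\PX[b])$ takes finitely many values. For positive $P$, every row of $P$ is at least $\kappa\pi$. Hence $-\ln\PX[Y_1^N]\le n(t+C)$ with probability tending to one, and~\eqref{eq:SMB} gives the same bound on $h$. In all three cases, $\Delta(t)\le C$.
\end{proof}

We can now assemble the proof of Theorem~\ref{thm:main}. Put $t=\ln N$. The ratio $t/Q_N$ equals $N/c_N-1$ for the mZM estimator and $N/c_N$ for the ZM estimator. By Proposition~\ref{prop:phrase} and the Borel--Cantelli lemma, almost surely, for all large $N$,
\begin{equation}\label{eq:final}
 h-Q_N=h\,\frac{\Delta(t)+O(1)}{t+\Delta(t)+O(1)},
\end{equation}
with deterministic implied constants. The three cases of Proposition~\ref{prop:three} give the three cases of the theorem, and Lemma~\ref{lem:suff} gives the sufficient conditions for~(c). The last sentence of the theorem is proved in the next section.

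\section{Examples}\label{sec:ex}

In the first two examples, $\Y$ is i.i.d.\ and uniform on $\{-1,1\}$, and we write $\PX[Y_1^n]=\e^{-nh}\Psi_n$. Let $\tau$ be the first $n$ for which this probability is below $\e^{-t}$. Then $U(t)=\E\tau-1$, $\tau\le Ct$, and $\tau/t\to1/h$ almost surely. In both examples, each new letter multiplies the probability by at least $\kappa$, so
\begin{equation}\label{eq:ex}
 \Delta(t)=\E\ln\Psi_\tau+O(1).
\end{equation}
We say that a hidden state has \emph{bias} $\sigma$ if it emits $y\in\{-1,1\}$ with probability $\e^{\sigma y}/(2\cosh\sigma)$. We denote a standard Gaussian variable by $\mathcal N$.

\paragraph{Order $1/\sqrt{\ln N}$.} Let the hidden chain of $\X$ alternate between two states with biases $\sigma>0$ and $-\sigma$. Then
\[
 h=\ln(2\cosh\sigma),\qquad\Psi_n=\cosh\Big(\sigma\sum_{i\le n}(-1)^iY_i\Big).
\]
The sum is a simple random walk. By~\eqref{eq:ex}, Donsker's theorem and Doob's inequality, $\Delta(t)\sim\sigma\sqrt{t/h}\;\E|\mathcal N|$. So case~(a) holds, with $\beta=\sigma\sqrt h\;\E|\mathcal N|$.

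\paragraph{Order $\ln\ln N/\ln N$.} Let the hidden chain of $\X$ move along the cycle $1\to2\to3\to1$, staying in place with probability $\frac12$ at each step. States $1$ and $2$ have biases $\sigma\ge0$ and $-\sigma$, and state $3$ emits a third letter. Sum over the time at which the chain passes from $1$ to $2$. With $s_j=Y_1+\dots+Y_j$, this gives
\[
 h=\ln(4\cosh\sigma),\qquad\Psi_n=\frac23\sum_{j=0}^n\e^{\sigma(2s_j-s_n)}.
\]
For $\sigma=0$ we get $\Psi_n=\frac23(n+1)$ and $\Delta(t)=\ln t+O(1)$. So case~(b) holds, and~\eqref{eq:final} gives
\[
 Q_N=h\Big(1-\frac{\ln\ln N+O(1)}{\ln N}\Big)\qquad\text{almost surely}.
\]
For $\sigma>0$ we have $\ln\Psi_n=\sigma(2\max_{j\le n}s_j-s_n)+O(\ln(n+1))$. The argument of the first example and the reflection principle then give case~(a), with $\beta=2\sigma\sqrt h\;\E|\mathcal N|$. Thus the slowest rate does not require a periodic hidden chain.

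\paragraph{Order $1/\ln N$.} Let $\X$ and $\Y$ be independent and i.i.d.\ on $100$ letters, and let the marginal $p$ of $\X$ be positive. Case~(c) holds, and we may take $K=1$ and $\Z=\Y$. The variables $\omega_n=-\ln p(Y_n)$ have mean $h$. Let $h_2$ be their second moment, and suppose that their law is nonarithmetic, as it is for almost all pairs of marginals.

Put $t=\ln N$, and let $\chi(u)=1$ for $u\ge0$ and $\chi(u)=2\e^u$ for $u<0$. The proof of~\eqref{eq:upper} applies with $\PY$ conditioned on $Y_1=z$. With $\E_z$ acting on $\Y$ alone, it gives, almost surely,
\[
 \E_z\Lambda_{D_N}(\Y)\le\E_z\sum_{n\ge1}\chi(t-\omega_1-\dots-\omega_n)+o(1)
 =\frac{t+\ln p(z)}h+\frac{h_2}{2h^2}+\frac2h+o(1).
\]
The equality uses two facts of renewal theory~\cite[Chapter~XI]{Fe71}. As $u\to\infty$, the renewal measure of $[0,u]$ is $u/h+h_2/(2h^2)+o(1)$, and that of $(u,u+v]$ tends to $v/h$.

Almost surely, for large $N$, every letter lies in $D_N$ and $c_N=c_N(D_N)$. So~\eqref{eq:parse} gives $t/Q_N\le(t-b)/h+o(1)$ for both estimators, where
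\[
 b=-\max_z\ln p(z)-\frac{h_2}{2h}-2 .
\]
As $p$ tends to the uniform distribution, $b$ tends to $\frac12\ln100-2>0$. For $p$ close enough to uniform, we conclude that
\[
 \liminf_{N\to\infty}\,(Q_N-h)\ln N\ge hb>0\qquad\text{almost surely}.
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

Under the hypotheses of~\cite{source} and for finite cross entropy rate, the error of the ZM and mZM estimators is almost surely $O(1/\sqrt{\ln N})$, and this bound is sharp. The slowest rate occurs when two classes of hidden states of $\X$ explain $\Y$ equally well on average but with different fluctuations. The intermediate rate occurs when all the best classes have the same fluctuations and one of them leads to another. Otherwise the error is $O(1/\ln N)$. Polynomial convergence can fail even for memoryless sources. We have identified the leading constant in case~(a), but we do not determine one in general in cases~(b) and~(c).

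\end{document}
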